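\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{remark}{\bf Remark}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\RR}{\mathcal{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Global tracking for underactuated ships with any positive actuator margin: a necessary and sufficient condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study trajectory tracking under prescribed limits on the surge force and the yaw moment, for the standard ship model with known diagonal inertia and linear damping. The reference obeys the same model, has a known velocity bound, and keeps its inputs at a known, arbitrarily small distance from the limits. We construct a single causal sampled-data controller which respects the limits and stabilizes all such references locally, with a common exponential estimate. It is globally asymptotically stabilizing if and only if the reference velocity approaches the set of velocities reachable from rest. If this condition fails, no admissible control achieves global tracking. The condition holds for every reference that starts at rest or in steady motion within the limits. Neither excitation of the reference nor a relation between the two limits is required. Convergence is preserved when the velocities are supplied by an observer.
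\end{abstract}

\section{Introduction}
A ship without a side thruster has two inputs with which to regulate three degrees of freedom \cite{Fossen}. A fixed pose cannot be stabilized by continuous time-invariant feedback \cite{Brockett}, and Liz\'arraga \cite{Lizarraga} found general obstructions to continuous feedbacks that would stabilize all feasible trajectories of a nonholonomic system. Asymptotic tracking results therefore restrict the motion of the reference. Actuator limits add a second difficulty, since the hydrodynamic yaw moment may be too large to be cancelled.

Global tracking under persistent excitation of the reference yaw rate was obtained in \cite{Jiang,Lefeber} and, more recently, in \cite{WangLoria}. Weaker excitation conditions appear in \cite{LeeJiang,Ma}. Do, Jiang and Pan \cite{Do} treated several classes of references, including lines and set points, with one controller. Parking and underway docking were recently addressed in \cite{PK1,PK2}. These results are not formulated for prescribed input limits. The designs of \cite{Chwa,Huang} account for such limits, but give small rather than vanishing errors. The closest work is that of Laghrouche, Harmouche and Chitour \cite{LHC}. Their Theorem~1 gives global asymptotic stability (GAS) with saturated corrections under two hypotheses: the reference heading has no limit, and the available yaw moment dominates the hydrodynamic one (their Condition C1). The first excludes straight courses and stopping. The controller cancels the hydrodynamic moment, so the bound on the applied yaw moment holds only asymptotically. No rate of convergence is given for the position error.

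In this paper both hypotheses are removed. We assume that the reference has a known velocity bound and leaves a known positive margin, however small, to each actuator. One controller then stabilizes globally \emph{every such reference that can be tracked globally at all}, even by an open-loop input designed with knowledge of the future. The limits hold at all times. The heading error vanishes in finite time, and the remaining errors decay exponentially. The estimates are uniform over all references that start at rest or in steady motion within the limits, and their dependence on the initial error is of optimal order.

The price is that the controller is not static: it is sampled, and it stores a bounded window of the past reference. Some change of structure is unavoidable. We show that uniform stabilization cannot be achieved by adding to the current reference input a correction that vanishes with the error.

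The main idea is to follow the reference with a lag. A short lag provides the preview needed to cancel a small error exactly. A long lag lets the ship acquire a velocity that the reference had earlier, and then catch up. Several ingredients are borrowed. We use the point of the ship that moves as a unicycle, called the zero-sideslip point by Pettersen and Krsti\'c \cite{PK1}; related variables occur in \cite{Ma,LHC}. Feedback by repeated open-loop steering comes from \cite{Bennani,Lucibello}, and on-line time scaling under torque limits from \cite{Dahl}. The use of an auxiliary loop to gain controllability follows Coron's return method \cite{Coron}.

Section II describes the model and Section III states the problem. Section IV contains the main theorem and its proof. Observation errors and disturbances are treated in Section V. Section VI gives an example and the sharpness results, and Section VII concludes.

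\section{Vessel Model}
We recall the model and then split it into a unicycle and a contracting subsystem.

\subsection{Physical Model}
With diagonal inertia and linear diagonal damping, the horizontal motion of the ship is governed by \cite{Fossen,LHC}
\begin{equation}\label{ship}
\left\{\begin{aligned}
\dot x&=u\cos\psi-v\sin\psi, & \dot y&=u\sin\psi+v\cos\psi, & \dot\psi&=r,\\
\dot u&=\tfrac1c vr-au+\tau_1, & \dot v&=-cur-bv, & \dot r&=\kappa uv-dr+\tau_2 .
\end{aligned}\right.
\end{equation}
Here $(x,y)$ is the position, $\psi\in\mathbb R$ the heading, and $u,v,r$ the surge, sway and yaw velocities. The surge force is $m_1\tau_1$ and the yaw moment is $m_3\tau_2$. In terms of the inertias $m_j>0$ and the damping coefficients $d_j>0$,
\[
a=\frac{d_1}{m_1},\quad b=\frac{d_2}{m_2},\quad c=\frac{m_1}{m_2},\quad d=\frac{d_3}{m_3},\quad \kappa=\frac{m_1-m_2}{m_3}.
\]
These parameters are known, and $\kappa$ may have either sign.

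\subsection{Model for control}
We identify the plane with $\mathbb C$, write $R_\psi$ for the rotation by $\psi$, and set
\[
X=x+iy,\qquad p=\frac{cu+iv}{b},\qquad Z=X+\ee^{i\psi}p,\qquad s=u+\frac cb(\tau_1-au).
\]
The point $Z$ is the zero-sideslip point of \cite{PK1}. System \eqref{ship} gives $\dot p=-irp+s-(u+iv)$, and hence
\begin{equation}\label{uni}
\dot Z=s\,\ee^{i\psi},\qquad \dot\psi=r,\qquad \dot X=\Lambda_\psi(Z-X),
\end{equation}
where $\Lambda_\psi=R_\psi\diag(b/c,b)R_\psi^T$. The smallest eigenvalue of $\Lambda_\psi$ is $\lambda:=\min(b/c,b)$.

Conversely, let $s$ be bounded and measurable, and let $\psi$ have a Lipschitz derivative. Then every solution of \eqref{uni} defines, through $p=\ee^{-i\psi}(Z-X)$, a solution of \eqref{ship} with inputs
\begin{equation}\label{inputs}
\tau_1=au+\frac bc(s-u),\qquad \tau_2=\dot r+dr-\kappa uv .
\end{equation}
From now on the state is $\xi=(Z,\psi,r,p)$ and the velocity is $\nu=(r,p)$. The norm of a tuple is the sum of the moduli of its entries.

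\section{Problem Formulation}
Let $\tau_{1,\max},\tau_{2,\max}>0$ be arbitrary. An input is \emph{admissible} if it is measurable and $|\tau_j(t)|\le\tau_{j,\max}$ for $j=1,2$ and all $t$. The reference $\xi_{re}$ is a solution of \eqref{ship} on $[0,\infty)$ with a measurable input $\tau_{re}$.

\begin{assumption}\label{ass}
For known constants $0<\mu<\min_j\tau_{j,\max}$ and $V>0$, and for all $t\ge0$,
\[
|\tau_{j,re}(t)|\le\tau_{j,\max}-\mu\quad(j=1,2),\qquad |\nu_{re}(t)|\le V .
\]
\end{assumption}

The letter $C$ denotes positive constants, which may change from line to line and depend only on the vessel parameters, the two limits, $\mu$ and $V$. We fix a constant $K\ge1$ of this kind that bounds $|s_{re}|$, $|r_{re}|$ and $|\dot\nu_{re}|$.

The tracking error is $e=\xi-\xi_{re}=(e_Z,e_\psi,e_r,e_p)$. Since
\begin{equation}\label{equiv}
X-X_{re}=e_Z-\ee^{i\psi}e_p-(\ee^{i\psi}-\ee^{i\psi_{re}})p_{re},
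\end{equation}
the norm $|e|$ is equivalent, up to a factor $C$, to the norm of the error in $(x,y,\psi,u,v,r)$.

A controller is \emph{causal} if $\tau(t)$ depends only on $\xi$, $\xi_{re}$ and $\tau_{re}$ on $[0,t]$. Its internal variables have prescribed initial values, and stability refers to the initial error $e(0)$.

Let $\RR$ be the closure of the set of velocities that can be reached from $\nu=0$ with admissible inputs. Global tracking is decided by the condition
\[
\textbf{R:}\qquad \dist(\nu_{re}(t),\RR)\to0\quad\text{as }t\to\infty .
\]
Simple sufficient conditions for \textbf{R} are given in Proposition~\ref{suff}.

\section{Controller design}
We begin with bounds that hold for every input.

\begin{lemma}\label{bounds}
Let $\lambda_0=\min(a,b,d)$. Every solution of \eqref{ship} satisfies
\begin{equation}\label{iss}
|\nu(t)|\le C\Big(\ee^{-\lambda_0t}|\nu(0)|+\sup_{[0,t]}|\tau|\Big).
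\end{equation}
The set $\RR$ is compact and forward invariant under admissible inputs. Under Assumption~\ref{ass}, every admissible input gives
\begin{equation}\label{growth}
|e(t)|\le C(1+|e(0)|+t).
\end{equation}
\end{lemma}
\begin{proof}
Let $H=m_1u^2+m_2v^2+m_3r^2$. The cubic terms cancel in $\dot H$, so $\dot H\le-2\lambda_0H+C|\tau|\sqrt H$. This gives \eqref{iss} and the compactness of $\RR$. Invariance follows from concatenation of inputs and continuous dependence on the initial velocity. Finally, $|\dot e_Z|+|\dot e_\psi|\le C(1+|\nu|)$ and $|\nu(0)|\le|e(0)|+V$, so integrating \eqref{iss} gives \eqref{growth}.
\end{proof}

Our main result is the following.

\begin{theorem}\label{main}
There exist constants $\eta,C>0$ and a causal controller, which generates only admissible inputs, such that the following holds for every reference satisfying Assumption~\ref{ass}.
\begin{enumerate}
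\item[(i)] If $|e(0)|\le\eta$, then $|e(t)|\le C\sqrt{|e(0)|}\,\ee^{-\lambda t}$ for all $t\ge0$.
\item[(ii)] If Condition \textbf{R} holds, the tracking error is GAS. More precisely, let $T_{re}\ge0$ be such that $\dist(\nu_{re}(t),\RR)\le\eta/8$ for $t\ge T_{re}$, and put $T=C(1+|e(0)|+T_{re})$. Then, from every initial state, $e_Z$, $e_\psi$ and $e_r$ vanish for $t\ge T$, and
\[
|e(t)|\le C\,T\,\ee^{-\lambda\max(t-T,0)},\qquad t\ge0 .
\]
\item[(iii)] If Condition \textbf{R} fails and the vessel starts at rest, no admissible input makes $e(t)$ tend to zero.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof of Theorem~\ref{main}.}

A vessel that starts at rest has $\nu(t)\in\RR$ for all $t$, which proves (iii).

The construction of the controller starts from the following lemma. It displaces the end point of a short, known arc of the unicycle, with bounds that are uniform over all arcs.

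\begin{lemma}\label{block}
Let $I$ be an interval of length $h\le1/K$. Let $\bar s$ be measurable with $|\bar s|\le K$, and let $\bar\psi$ be $K$-Lipschitz on $I$. For every $A\in(0,1]$ and $\zeta\in\mathbb C$, there are real functions $w$ and $\chi$ on $I$ such that $w$ is piecewise constant, $\dot\chi$ is Lipschitz, $\chi$ and $\dot\chi$ vanish at both ends of $I$, and
\begin{equation}\label{shift}
\int_I\Big[(\bar s+w)\ee^{i(\bar\psi+\chi)}-\bar s\,\ee^{i\bar\psi}\Big]dt=\zeta,
\end{equation}
\[
|\chi|\le A,\qquad|\dot\chi|\le\frac{16A}h,\qquad|\ddot\chi|\le\frac{512A}{h^2},\qquad |w|\le\frac{30|\zeta|}{Ah}+15KA .
\]
\end{lemma}
\begin{proof}
Divide $I$ into four equal intervals $I_0,\dots,I_3$. Let $B_j$ be the function $16t^2(1-t)^2$, transported affinely from $[0,1]$ to $I_j$ and extended by zero. Then $0\le B_j\le1$, $|\dot B_j|\le16/h$, $|\ddot B_j|\le512/h^2$ and $\int B_j=2h/15$.

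Three complex numbers are linearly dependent over $\mathbb R$. Hence there are $\alpha_1,\alpha_2,\alpha_3\in[-1,1]$, with $\alpha_n=1$ for some $n$, such that $\chi_0=A\sum_{j=1}^3\alpha_jB_j$ satisfies
\begin{equation}\label{orth}
\int_I\bar s\,\ee^{i\bar\psi}\chi_0\,dt=0 .
\end{equation}
Define
\[
J_0=\int_{I_0}\ee^{i\bar\psi}dt,\qquad J_\pm=\int_{I_n}\ee^{i(\bar\psi\pm AB_n)}dt,\qquad \Delta_\pm=\operatorname{Im}\big(\overline{J_0}\,J_\pm\big).
\]
The oscillation of $\bar\psi$ on $I$ is at most $1$. Using $\cos1\ge1/2$ and $\sin(AB_n)\ge AB_n/2$, we get
\[
\Delta_+-\Delta_-=2\int_{I_0}\!\int_{I_n}\cos\big(\bar\psi(t')-\bar\psi(t)\big)\sin\big(AB_n(t')\big)\,dt'\,dt\ge\frac{Ah^2}{60}.
\]
Choose a sign for which $|\Delta_\pm|\ge Ah^2/120$, and put $\chi=\pm\chi_0$ with that sign. Let $w$ equal $w_0$ on $I_0$, $w_n$ on $I_n$, and zero elsewhere. By \eqref{orth}, equation \eqref{shift} becomes
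\[
w_0J_0+w_nJ_\pm=\zeta-\int_I\bar s\,\ee^{i\bar\psi}\big(\ee^{i\chi}-1-i\chi\big)dt .
\]
This is a real $2\times2$ linear system with determinant $\Delta_\pm$. Its right-hand side has modulus at most $|\zeta|+KhA^2/2$, and $|J_0|,|J_\pm|\le h/4$. Cramer's rule gives the bound on $w$.
\end{proof}

Lemma~\ref{block} needs the arc in advance. We obtain this preview by first falling slightly behind the trajectory to be followed.

\begin{lemma}\label{man}
There are constants $\rho\in(0,1]$ and $C_1>0$ with the following property. Let the target $\xi_*$ be a solution of \eqref{ship} on $[0,3]$, with input $\tau_*$, that obeys the bounds of Assumption~\ref{ass}. Write
\[
E=|Z-Z_*|+|\psi-\psi_*|+|r-r_*| .
\]
If $E(0)\le\rho$ and $|p(0)-p_*(0)|\le\rho$, there is an admissible input on $[0,3]$ for which $E(3)=0$ and
\begin{equation}\label{manest}
E(t)\le C_1\sqrt{E(0)},\qquad |p(t)-p_*(t)|\le\ee^{-\lambda t}|p(0)-p_*(0)|+C_1\sqrt{E(0)} .
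\end{equation}
Its value at time $t$ depends only on $\xi(0)$ and on $(\xi_*,\tau_*)$ on $[0,t]$.
\end{lemma}
\begin{proof}
Let $\delta\in(0,1]$ and $\rho\le\delta^2/(16K^2)$. Both are fixed at the end, and the constants $C$ in this proof do not depend on them. If $E(0)>0$, let $N=\lfloor\delta/\sqrt{E(0)}\rfloor$ and $h=1/N$. Then
\begin{equation}\label{h}
E(0)\le\delta^2h^2,\qquad h\le\frac{2\sqrt{E(0)}}\delta\le\frac1{2K}.
\end{equation}
If $E(0)=0$, take $h=0$ and $\chi=w=0$ in what follows.

Let $Q(t)=3t^2-2t^3$ on $[0,1]$, $Q=1$ on $[1,2]$, and $Q(t)=Q(3-t)$ on $[2,3]$. The clock $\theta(t)=t-hQ(t)$ satisfies $\theta(t)\le t$ and $\dot\theta\ge1/4$. It is a bi-Lipschitz bijection of $[0,3]$, with $\dot\theta=1$ at both ends. We prescribe
\begin{equation}\label{plan}
\psi(t)=\psi_*(\theta(t))+\chi(t),\qquad s(t)=\dot\theta(t)\,s_*(\theta(t))+w(t),
\end{equation}
solve \eqref{uni} from $\xi(0)$, and define $\tau$ by \eqref{inputs}. The difference $z(t)=Z(t)-Z_*(\theta(t))$ obeys
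\begin{equation}\label{z}
\dot z=\big(\dot\theta s_*(\theta)+w\big)\ee^{i(\psi_*(\theta)+\chi)}-\dot\theta s_*(\theta)\ee^{i\psi_*(\theta)} .
\end{equation}

\emph{On $[0,1]$} take $w=0$. Let $\chi$ be the cubic polynomial with $\chi(0)=\psi(0)-\psi_*(0)$, $\dot\chi(0)=r(0)-r_*(0)$ and $\chi(1)=\dot\chi(1)=0$. Then $\chi,\dot\chi,\ddot\chi$, and by \eqref{z} also $z$, are bounded by $CE(0)\le C\delta^2h^2$.

\emph{On $[1,2]$} we have $\theta(t)=t-h$. Divide this interval into $N$ intervals of length $h$. On each of them apply Lemma~\ref{block}, with a fixed rule for the choices in its proof, to
\[
\bar s(t)=s_*(t-h),\qquad\bar\psi(t)=\psi_*(t-h),\qquad A=\delta h^2,\qquad\zeta=-h\,z(1).
\]
Because of the lag, these data are known at the left end of each interval. The lemma gives $|w|+|\ddot\chi|\le C\delta$ and $|\chi|+|\dot\chi|\le Ch$. By \eqref{shift} and \eqref{z}, each interval changes $z$ by $-z(1)/N$, so $z(2)=0$. Moreover $|z|\le|z(1)|$ at the division points and $|\dot z|\le C$, so $|z|\le Ch$.

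\emph{On $[2,3]$} take $\chi=w=0$. Then $z=0$ there, and $E(3)=0$. The input so defined has the stated causality.

On the whole of $[0,3]$ we have
\[
|z|+|\chi|+|\dot\chi|+|\theta-t|+|\dot\theta-1|+|\ddot\theta|\le Ch,\qquad |w|+|\ddot\chi|\le C\delta .
\]
Since $r=\dot\theta r_*(\theta)+\dot\chi$ and $Z_*,\psi_*,r_*$ are $K$-Lipschitz, it follows that $E(t)\le Ch$. By \eqref{uni}, $\tilde X=X-X_*$ satisfies
\[
\dot{\tilde X}=-\Lambda_\psi\tilde X+\Lambda_\psi(Z-Z_*)+(\Lambda_\psi-\Lambda_{\psi_*})(Z_*-X_*),
\]
where $|Z_*-X_*|=|p_*|\le V$. Thus $|\tilde X(t)|\le\ee^{-\lambda t}|\tilde X(0)|+Ch$. Identity \eqref{equiv} shows that $|\tilde X|$ and $|p-p_*|$ differ by at most $CE$. Therefore
\[
|p(t)-p_*(t)|\le\ee^{-\lambda t}|p(0)-p_*(0)|+Ch .
\]
In view of \eqref{h}, this proves \eqref{manest} with $C_1=C/\delta$.

It remains to check the limits. We compare $\tau(t)$ with the \emph{delayed} input $\tau_*(\theta(t))$. The estimates above give $|\nu(t)-\nu_*(\theta(t))|\le\rho+Ch$. From \eqref{plan} and $\dot r=\dot\theta^2\dot r_*(\theta)+\ddot\theta r_*(\theta)+\ddot\chi$ we get
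\[
|s-s_*(\theta)|+|\dot r-\dot r_*(\theta)|\le C(\delta+h).
\]
Hence, by \eqref{inputs} and \eqref{h},
\[
|\tau(t)-\tau_*(\theta(t))|\le C\big(\delta+\rho+\sqrt\rho/\delta\big).
\]
Choose first $\delta$ and then $\rho$ so that the right-hand side is at most $\mu$. Then $\tau$ is admissible.
\end{proof}

We now fix the design constants. Let $q=\ee^{-3\lambda}$, and choose $\eta>0$ and $\gamma$ with
\begin{equation}\label{eta}
3\eta\le\rho,\qquad q\rho+C_1\sqrt{3\eta}\le\rho-\eta,\qquad\gamma=\frac\eta{2K}.
\end{equation}
By compactness, there are finitely many velocities $\nu^j$, each reached from rest by an admissible input $\tau^j$, such that every point of $\RR$ is within $\eta/8$ of one of them. By waiting at rest first, we may give all the $\tau^j$ the same duration $L>0$. Choose $\rho_0>0$ so that each $\tau^j$ steers every velocity with $|\nu|\le\rho_0$ to within $\eta/4$ of $\nu^j$. Finally, let $\sigma_\eta(z)=z/\max(1,|z|/\eta)$ be the saturation at level $\eta$, for real or complex $z$.

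\medskip
\noindent\textbf{The controller.} It keeps a lag $\ell\in[0,L]$, initially $0$, and works in consecutive steps beginning at times $0=t_0<t_1<\cdots$. At $t_k$ it reads the state and performs the test
\begin{equation}\label{test}
|p(t_k)-p_{re}(t_k-\ell)|\le\rho,\qquad|r(t_k)-r_{re}(t_k-\ell)|\le\eta .
\end{equation}
\begin{itemize}
\item \emph{Tracking step.} If \eqref{test} holds, put
\[
\tilde\psi=\psi(t_k)-\psi_{re}(t_k-\ell),\qquad\tilde Z=Z(t_k)-Z_{re}(t_k-\ell),\qquad\varphi=\tilde\psi-\sigma_\eta(\tilde\psi).
\]
Apply on $[t_k,t_k+3]$ the input of Lemma~\ref{man} for the target
\begin{equation}\label{target}
\begin{aligned}
\nu_*(t)&=\nu_{re}(t-\ell),\qquad\psi_*(t)=\psi_{re}(t-\ell)+\varphi,\\
Z_*(t)&=Z(t_k)-\sigma_\eta(\tilde Z)+\ee^{i\varphi}\big(Z_{re}(t-\ell)-Z_{re}(t_k-\ell)\big).
\end{aligned}
\end{equation}
Then replace $\ell$ by $\max(\ell-\gamma,0)$.
\item \emph{Launching step.} If \eqref{test} fails, $|\nu(t_k)|\le\rho_0$, and $|\nu_{re}(t_k)-\nu^j|\le\eta/4$ for some $j$, apply $\tau^j$, with the least such $j$, for the time $L$. Then set $\ell=L$.
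\item \emph{Coasting step.} Otherwise apply $\tau=0$ for one unit of time.
\end{itemize}

The target \eqref{target} is a delayed copy of the reference, moved by a rigid motion. It therefore solves \eqref{ship} with the input $\tau_{re}(t-\ell)$. Also $E(t_k)\le3\eta\le\rho$, so Lemma~\ref{man} applies, and all three steps produce admissible inputs. If $\ell=0$ and $|\tilde Z|,|\tilde\psi|\le\eta$, the target is the reference itself. We always have $\ell\le t_k$, and only the last $L+3$ time units of the reference are used.

\begin{lemma}\label{lock}
At the end of a tracking or launching step, both inequalities in \eqref{test} hold for the updated lag, with $\eta/2$ to spare.
\end{lemma}
\begin{proof}
At the end of a tracking step, Lemma~\ref{man} and \eqref{eta} give $r=r_*$ and $|p-p_*|\le\rho-\eta$. Updating the lag changes the delayed reference velocity by at most $K\gamma=\eta/2$. At the end of a launching step, $t_{k+1}-\ell=t_k$ and $|\nu(t_{k+1})-\nu_{re}(t_k)|\le\eta/4+\eta/4$.
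\end{proof}

Consequently, a tracking or launching step is followed by tracking steps only.

To prove (i), let $|e(0)|\le\eta$. The first step is a tracking step whose target is the reference. Lemma~\ref{man} gives $|e|\le C\sqrt{|e(0)|}$ on $[0,3]$, and $e_Z=e_\psi=e_r=0$ at time $3$. All later steps have the same target and start with $E=0$. By \eqref{manest}, these three errors remain zero and $|e_p|$ decays at the rate $\lambda$.

To prove (ii), put $M=1+|e(0)|+T_{re}$. The motion has four stages.
\begin{enumerate}
\item While the vessel coasts, \eqref{iss} gives $|\nu(t)|\le CM\ee^{-\lambda_0t}$. For $t\ge T_{re}$, the velocity $\nu_{re}(t)$ is within $\eta/4$ of some $\nu^j$. A tracking or launching step therefore begins by time $CM$.
\item After at most $\lceil L/\gamma\rceil$ tracking steps the lag is zero. Every subsequent step ends with $e_r=0$.
\item With $\ell=0$, each step replaces $e_\psi$ by $e_\psi-\sigma_\eta(e_\psi)$. By \eqref{growth}, $|e_\psi|\le CM$ when this stage begins. Thus $e_\psi(t_k)=0$ for all $t_k\ge CM$.
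\item From then on $\varphi=0$, and each step replaces $e_Z$ by $e_Z-\sigma_\eta(e_Z)$. By \eqref{growth} again, $|e_Z|\le CM$ when this stage begins. Thus $e_Z=e_\psi=e_r=0$ at some $t_k\le CM$.
\end{enumerate}
Up to this last time, \eqref{growth} gives $|e|\le CM$. Afterwards the three errors remain zero and $|e_p|$ decays at the rate $\lambda$, as in (i). This is the estimate in (ii), and together with (i) it gives GAS. \hfill$\blacksquare$

\medskip
We next show that Condition \textbf{R} covers the usual references.

\begin{proposition}\label{suff}
Under Assumption~\ref{ass}, each of the following implies Condition \textbf{R}.
\begin{enumerate}
\item[(a)] $\dist(\nu_{re}(t'),\RR)\le\eta$ at a single time $t'$.
\item[(b)] $\nu_{re}(0)$ is zero or, more generally, is an equilibrium of the velocity equations for a constant input strictly within the limits. In this case one can take $T_{re}=0$, so the estimates of Theorem~\ref{main} do not depend on the reference.
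\item[(c)] With $F=\sup|\tau_{1,re}|$ and $a_0=\min(a/2,b)$,
\begin{equation}\label{reserve}
\frac{|\kappa|\,c\,F^2}{2aa_0}<\tau_{2,\max}-\sup|\tau_{2,re}| .
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Start a vessel and the controller at time $t'$, with $e_Z=e_\psi=0$ and with a velocity in $\RR$ nearest to $\nu_{re}(t')$. Its velocity stays in $\RR$ by Lemma~\ref{bounds}, and $e\to0$ by Theorem~\ref{main}(i).

(b) The equilibria are given by
\[
v=-cur/b,\qquad\tau_1=u(a+r^2/b),\qquad\tau_2=r(d+\kappa cu^2/b).
\]
Decrease $|r|$ to zero with $u$ fixed, and then decrease $|u|$ to zero. Neither $|\tau_1|$ nor $|\tau_2|$ increases. So $\nu_{re}(0)$ is joined to $0$ by a path of equilibria whose steady motions satisfy Assumption~\ref{ass} with common constants $\mu',V'$. Let $\eta'$ be the corresponding value of $\eta$. By (a), a point of the path within $\eta'$ of the closed set $\RR$ belongs to $\RR$. Since $0\in\RR$, the whole path lies in $\RR$. By invariance, $\nu_{re}(t)\in\RR$ for all $t$.

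(c) If $|\tau_1|\le F$, then $G=c^2u^2+v^2$ satisfies $\dot G\le-2a_0G+c^2F^2/a$, and $|uv|\le G/(2c)$. Hence $\limsup|u_{re}v_{re}|\le cF^2/(4aa_0)$. The same bound holds for $|uv|$ at all times if the vessel starts at rest. Keep the vessel at rest for a long time, and then apply, as in \cite{LHC}, the cancellation
\[
\tau_1=\tau_{1,re},\qquad\tau_2=\tau_{2,re}+\kappa(u_{re}v_{re}-uv).
\]
This input is admissible by \eqref{reserve}. It gives $\dot e_r=-de_r$ and $\dot e_p=-ire_p-\diag(a,b)e_p-ie_rp_{re}$. Thus $\nu-\nu_{re}\to0$, while $\nu\in\RR$.
\end{proof}

\begin{remark}\label{C1}
In the variables of \eqref{ship}, Condition C1 of \cite{LHC} asks that the yaw input available for the correction exceed $|\kappa|cF^2/(aa_0)$, where $F$ bounds the surge input. This implies \eqref{reserve}, so Theorem~\ref{main} covers that setting, now with no hypothesis on $\psi_{re}$. It is stated in \cite{LHC} that C1 can always be met by choosing a scaling parameter $\varrho$. However, the scaling used there produces the coupling coefficient $\kappa c\varrho^2$, rather than the printed $\kappa/(c\varrho^2)$, and $\varrho$ then cancels from C1.
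\end{remark}

\begin{remark}
The inputs $\tau^j$ were obtained by compactness. They are not needed if the reference starts at rest. It is then enough to coast until $|\nu(t_k)|\le\eta$ and to set $\ell=t_k$, which makes \eqref{test} true. The proof is unchanged, since $\ell\le CM$, but the stored window now grows with the logarithm of the initial speed.
\end{remark}

\section{Tracking without velocity measurement}
Suppose now that the controller reads an estimate $\hat\xi=\xi+f$ at the times $t_k$, and that a disturbance $g(t)\in\mathbb R^6$ is added to the right-hand side of \eqref{ship}. Both $f$ and $g$ are bounded and measurable. The input of each step is computed as before, with $\hat\xi(t_k)$ in place of $\xi(t_k)$.

\begin{theorem}\label{obs}
Under Assumption~\ref{ass}, the inputs remain admissible for all $f$ and $g$. Moreover, there are $D_0,C>0$, independent of the reference, with the following properties.
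\begin{enumerate}
\item[(i)] If $|e(0)|\le\eta/2$ and $D:=\sup(|f|+|g|)\le D_0$, then $|e(t)|\le C\sqrt{|e(0)|}\,\ee^{-\lambda t}+C\sqrt D$.
\item[(ii)] If Condition \textbf{R} holds and $D:=\limsup_{t\to\infty}(|f|+|g|)\le D_0$, then $\limsup_{t\to\infty}|e|\le C\sqrt D$ from every initial state. In particular, $e\to0$ if $f$ and $g$ tend to zero.
\end{enumerate}
\end{theorem}
\begin{proof}
Call \emph{prediction} the undisturbed solution that starts from $\hat\xi(t_k)$ under the input of step $k$. Lemmas~\ref{man} and~\ref{lock} apply to the predictions. In particular, the inputs are admissible.

We first prove (ii). Take $D_0\le1$ and $D<D'\le2D_0$. Estimate \eqref{iss} holds from any initial time, with $|\tau|+|g|$ in place of $|\tau|$. Hence, for large $k$, the true and predicted velocities are bounded by $C$. For such velocities the right-hand side of \eqref{ship} is Lipschitz and the change of variables to $\xi$ is bi-Lipschitz. A step lasts at most $\max(3,L)$. By Gronwall's inequality there is therefore a number $\omega=CD'$ such that, for large $k$, both $\xi$ and $\hat\xi$ stay within $\omega$ of the prediction on $[t_k,t_{k+1}]$.

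Choose $D_0\le\eta/2$ so small that $\omega\le\eta/2$, and that indefinite coasting would eventually give $|\hat\nu|\le\rho_0$, which is possible by \eqref{iss}. By Condition \textbf{R}, coasting cannot then continue forever. By Lemma~\ref{lock}, for large $k$ a tracking or launching step is followed by a tracking step. So eventually all steps are tracking steps with $\ell=0$.

Write $\hat e=\hat\xi-\xi_{re}$. We then have
\[
|\hat e_\psi(t_{k+1})|\le\max\big(|\hat e_\psi(t_k)|-\eta,0\big)+\omega .
\]
After finitely many steps $|\hat e_\psi(t_k)|\le\eta$, and hence $\varphi=0$. The same recursion then holds for $\hat e_Z$. Thus the target eventually coincides with the reference, and from the next step on
\begin{equation}\label{rec}
\big(|\hat e_Z|+|\hat e_\psi|+|\hat e_r|\big)(t_k)\le\omega,\qquad|\hat e_p(t_{k+1})|\le q|\hat e_p(t_k)|+C_1\sqrt\omega+\omega .
\end{equation}
Together with \eqref{manest}, this gives $\limsup|e|\le C\sqrt\omega$. Letting $D'$ decrease to $D$ proves (ii).

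In case (i), the comparison with the predictions holds from $k=0$ on, with $D'=D$. Also $|\hat e(0)|\le\eta$, so every step is a tracking step whose target is the reference. During the first step $|e|+|\hat e|\le C\sqrt{|e(0)|+D}$, and \eqref{rec} holds for all $k\ge1$. Iterating it and using \eqref{manest} proves (i).
\end{proof}

Unlike \cite[Theorem~2]{LHC}, this result does not need integrable observation errors. If only $x,y,\psi$ are measured and $g=0$, a copy of the model is a suitable observer:
\[
\dot{\hat P}=-R_\psi\diag(a,b)R_\psi^T\hat P+\frac cb\tau_1\ee^{i\psi},\qquad\dot{\hat r}=\kappa\hat u\hat v-d\hat r+\tau_2,
\]
with $\hat p=(c\hat u+i\hat v)/b=\ee^{-i\psi}\hat P$ and $\hat Z=X+\hat P$. Indeed, $\ee^{i\psi}p$ solves the same linear equation as $\hat P$, so $\hat p-p$ decays at the rate $\min(a,b)$. The velocities are bounded, so $\hat u\hat v-uv\to0$, and then $\hat r-r\to0$.

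\section{Example and sharpness}
Consider the $32$~m vessel used in \cite{Do,LHC}, for which $m_1=120\times10^3$~kg, $m_2=172.9\times10^3$~kg, $d_1=215\times10^2$~kg/s and $d_2=97\times10^3$~kg/s. A speed of $10$~m/s takes a thrust of $215$~kN. For this thrust, Condition C1 in the form of Remark~\ref{C1} requires a yaw moment above $7.3\times10^6$~N\,m. This is the full thrust acting on a lever of $34$~m, which is longer than the ship. In contrast, Theorem~\ref{main} and Proposition~\ref{suff}(b) apply with any positive yaw limit. They cover every voyage from rest that satisfies Assumption~\ref{ass}, including straight legs, reversals and stops.

We now examine which features of Theorem~\ref{main} are necessary. The first result is an obstruction in the spirit of \cite{Lizarraga}, here for references with bounded inputs. It rules out every law $\tau=\tau_{re}+w$ in which $w$ tends to zero with $e$, uniformly in time and in the reference.

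\begin{proposition}\label{nogo}
There is $\bar w>0$ such that no causal controller has both of the following properties, for all references that start at rest and satisfy Assumption~\ref{ass}.
\begin{enumerate}
\item[(a)] There is $\bar e>0$, independent of the reference, such that $|\tau_1(t)-\tau_{1,re}(t)|\le\bar w$ whenever $|e(t)|\le\bar e$.
\item[(b)] For every $\epsilon>0$ there is $\epsilon'>0$, independent of the reference, such that $|e(0)|\le\epsilon'$ implies $\sup|e|\le\epsilon$ and $e\to0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Consider references with $\xi_{re}(0)=0$, $\tau_{2,re}=0$ and $s_{re}(t)\in\{-s_0,s_0\}$. For these, $\psi_{re}$, $r_{re}$, $v_{re}$ and $\operatorname{Im}Z_{re}$ vanish. Also $\dot u_{re}=(b/c)(s_{re}-u_{re})$, so $|u_{re}|\le s_0$. By \eqref{inputs}, all of them satisfy Assumption~\ref{ass} if $s_0>0$ is small enough. Put $\bar w=bs_0/(2c)$ and suppose that (a) and (b) hold. Since
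\[
s-s_{re}=\Big(1-\frac{ac}b\Big)(u-u_{re})+\frac cb(\tau_1-\tau_{1,re}),
\]
there is $\epsilon\le\min(\bar e,1)$ such that $|e|\le\epsilon$ implies $|s-s_{re}|\le s_0$. Start the vessel at rest with $\psi=0$ and $Z=i\epsilon'$.

Divide $[0,\infty)$ into consecutive intervals whose lengths $h_n$ satisfy $\sum h_n=\infty$ and $2s_0\sum h_n^2\le\epsilon'/2$. On the $n$-th interval set $s_{re}=\varsigma_ns_0$, where $\varsigma_n=\pm1$ is chosen so that $\varsigma_n\psi\ge0$ at its left end. By causality, this recursion defines a reference.

By (b), $|e|\le\epsilon$ at all times, so $|\psi|,|r|\le1$. On the $n$-th interval we thus have $0\le\varsigma_ns\le2s_0$ and $\varsigma_n\sin\psi\ge-h_n$. Hence $\operatorname{Im}\dot Z=s\sin\psi\ge-2s_0h_n$ there. It follows that $\operatorname{Im}e_Z\ge\epsilon'/2$ for all $t$, which contradicts $e\to0$.
\end{proof}

\begin{proposition}
Whatever the admissible control, the exponent $1/2$ in Theorem~\ref{main}(i) cannot be increased, and the time $T$ in Theorem~\ref{main}(ii) cannot grow less than linearly in $|e(0)|$. If $d_1=d_2$, statements (i) and (ii) fail for $\mu=0$.
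\end{proposition}
\begin{proof}
Let $\xi_{re}=0$, and start the vessel at rest with $\psi=0$ and $Z=iy_0$, $y_0>0$. Then
\[
\Big|\frac{d}{dt}\Big(y+\frac vb\Big)\Big|=\Big|u\sin\psi+v(\cos\psi-1)-\frac cb ur\Big|\le C|e|^2 .
\]
A bound $|e(t)|\le C'y_0^\alpha\ee^{-\lambda't}$ with fixed $C',\lambda'>0$ therefore gives $y_0=O(y_0^{2\alpha})$. Letting $y_0\to0$ yields $\alpha\le1/2$. For the same initial states, \eqref{iss} gives $|\dot e_Z|\le C$, so $e_Z$ cannot vanish before time $y_0/C$.

If $d_1=d_2$, then $ac=b$ and $s=(c/b)\tau_1$. Let the reference start at rest and move along the positive $x$-axis with $\tau_{1,re}=\tau_{1,\max}$. Condition \textbf{R} holds, but $\operatorname{Re}e_Z$ is nonincreasing under every admissible input. A vessel that starts behind never catches up.
\end{proof}

\section{Conclusion}
For references with a known velocity bound and a known positive actuator margin, global tracking within the actuator limits is possible exactly when the reference velocity approaches the set reachable from rest. One causal controller achieves it in all these cases, with exponential convergence, and it tolerates small observation errors and disturbances. The controller relies on the model parameters, and it switches rapidly while correcting a small error, so actuator rate limits are not covered. We do not know whether Condition \textbf{R} follows from Assumption~\ref{ass} for every vessel. This is a question about the open-loop velocity equations alone, and a reference violating the condition could not be tracked globally by any controller.

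\end{document}
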